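\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}

\title{\LARGE\bf Sample-based Moving Horizon Estimation of Lipschitz Systems under Detectability in the Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study moving horizon estimation (MHE) for nonlinear systems with globally Lipschitz dynamics whose output is measured at arbitrary, possibly random, time instants. Krauss, Lopez and M\"uller derived robust global exponential stability (RGES) from a sample-based incremental input/output-to-state stability (i-IOSS) condition that holds uniformly along a schedule with bounded gaps. We only require each pair of states, taken separately, to be detectable in $q$-th mean, and we construct a fixed-horizon estimator that is RGES in $q$-th mean. If the output map is also Lipschitz and the measurement noise is additive and unconstrained, our condition is necessary, and the scheme comes arbitrarily close to the best rate of all causal estimators. As an application, consider an exponentially i-IOSS system with Lipschitz dynamics and output map, and let each output be measured with conditional probability at least $p$. For every $p>0$, the disturbance-free error can be made to decay almost surely at a rate arbitrarily close to the i-IOSS rate. An example shows that least-squares MHE can diverge in this setting for every horizon. The horizon of the new scheme is finite but very large.
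\end{abstract}

\section{INTRODUCTION}
Moving horizon estimation (MHE) reconstructs the state of a dynamical system by fitting model trajectories to a window of recent data, while an earlier estimate stands in for the discarded past. Its stability theory rests on incremental input/output-to-state stability (i-IOSS), a nonlinear detectability notion \cite{Son97,All21}. For exponentially i-IOSS systems whose output is measured at every step, a sufficiently long window gives robust global exponential stability (RGES) of the estimation error \cite{Knu23,Sch23}.

When measurements are expensive, as with laboratory tests, most outputs are never recorded. For this situation, Krauss, Lopez and M\"uller introduced sample-based i-IOSS \cite{Kra25} and proved that its exponential version makes a least-squares MHE scheme RGES \cite[Thm.~1]{Kra25m}. Their theorem requires bounded gaps between samples and a single detectability bound for all pairs of trajectories along the schedule. As they point out, this can be hard to check for nonlinear systems. It is also restrictive: a random schedule may violate it with probability one, even though every fixed pair of trajectories is very likely to be told apart.

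Random sampling is well understood for linear time-invariant systems. Mean-square stability of the Kalman filter has a critical arrival probability \cite{Sin04}, which was characterized in \cite{Par13}. For stabilizable and detectable systems, the covariance is bounded in probability at every positive arrival probability \cite{Kar12,Kar09}. For nonlinear systems, there are sufficient conditions for the extended Kalman filter \cite{Jin07} and for emulated observers \cite{Maa}, and necessary conditions for a class of observers \cite{Diw14}. Smart sensors \cite{Xu05} and event-triggered MHE \cite{Kra25e} reduce communication, but they let the sensor see the outputs that are not sent. To the best of our knowledge, no necessary and sufficient condition is known for estimating the state of a general Lipschitz system from randomly timed samples.

This paper supplies such a condition and thereby extends \cite[Thm.~1]{Kra25m}. We define sample-based i-IOSS in $q$-th mean for any $q>0$, without assuming bounded gaps, independence or stationarity (Section~\ref{sec:setup}). We design an MHE scheme that compares candidate trajectories in pairs (Section~\ref{sec:scheme}). For Lipschitz dynamics, it is RGES in $q$-th mean at every rate slower than the detectability rate (Section~\ref{sec:stab}). We then show that the new condition is implied by that of \cite{Kra25m}, and that it is necessary for Lipschitz systems with unconstrained additive measurement noise. For Lipschitz systems and small $q$, it also follows from ordinary exponential i-IOSS whenever the conditional sampling probability is bounded away from zero (Section~\ref{sec:cond}). Finally, an example shows that the least-squares scheme does not have these guarantees, so that a change of estimator is unavoidable (Section~\ref{sec:ex}).

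Building estimators from pairwise tests is a classical idea in statistics \cite{LeC73,Bir06}. Knockout tournaments that save a few players from each round for a final comparison appear in \cite{Ach18}. The new ingredients here are costs whose discount factors depend on the pair being compared, and a recursion that uses them to improve the rate of a given estimator by a fixed factor.

\section{PRELIMINARIES AND SETUP}
\label{sec:setup}
We write $\I_{\geq a}$ and $\I_{[a,b]}$ for the integers in $[a,\infty)$ and $[a,b]$, and $\mathbf 1_S$ for the indicator of $S$. The norm $\|\cdot\|$ is Euclidean, and $\|x\|_P^2=x^\top Px$. The extreme eigenvalues of $P$ are $\lambda_{\min}(P)$ and $\lambda_{\max}(P)$, and $\lambda_{\max}(P_2,P_1)$ is the largest generalized eigenvalue. For a fixed $q>0$, we put $d(x,z)=\|x-z\|^q$, so that
\begin{align}
d(x,z)\leq 2^q\big(d(x,x')+d(x',z)\big).
\label{eq:tri}
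\end{align}

The system under study is
\begin{align}
x_{t+1}=f(x_t,u_t,w_t),\qquad y_t=h(x_t,u_t,w_t),
\label{eq:sys}
\end{align}
with state $x_t\in\X\subseteq\mathbb R^n$, known input $u_t\in\mathbb U$, unknown disturbance $w_t\in\mathbb W$ and output $y_t\in\mathbb R^{n_y}$. Throughout, $\X,\mathbb U,\mathbb W$ are closed subsets of Euclidean spaces, $0\in\mathbb W$, the maps $f,h$ are continuous, and $f$ takes values in $\X$. \emph{Lipschitz} always means globally Lipschitz in $(x,w)$, uniformly in $u$. A Lipschitz constant of $f$ is denoted by $L_f\geq1$.

\begin{defi}[exponential i-IOSS on a set]
\label{def:ioss}
System \eqref{eq:sys} is exponentially i-IOSS on $S\subseteq\I_{\geq0}$ if there are $P_1,P_2\succ0$, $Q,R\succeq0$ and $\eta\in(0,1)$ such that, for all $0\leq s\leq t$, any two solutions on $\I_{\geq s}$ with the same input satisfy
\begin{align}
&\|x_t-\tilde x_t\|_{P_1}^2\leq\eta^{t-s}\|x_s-\tilde x_s\|_{P_2}^2\nonumber\\
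&\quad+\sum_{j=s}^{t-1}\eta^{t-j-1}\big(\|w_j-\tilde w_j\|_Q^2+\mathbf 1_S(j)\|y_j-\tilde y_j\|_R^2\big).
\label{eq:ioss}
\end{align}
\end{defi}

The case $S=\I_{\geq0}$ is ordinary exponential i-IOSS. In \cite{Kra25m}, one fixes integer gaps $g_1,g_2,\ldots\geq0$ with maximum $g_{\max}<\infty$, and infinite sets $K_i=\{g_i,g_i+g_{i+1},\ldots\}$. Assumption~1 of that paper is \eqref{eq:ioss} for $s=0$ and every $S=K_i$, with common constants. Its Theorem~1 gives RGES of least-squares MHE if the samples are taken on some $K_i$ and the horizon $M\geq g_{\max}$ satisfies $4\lambda_{\max}^2(P_2,P_1)\eta^M<1$.

Here, the sampling instants form a random set $\K\subseteq\I_{\geq0}$. We fix a probability space with a filtration $(\F_t)$ and an input process $u$ such that $u_t$ is $\F_t$-measurable and $\{t\in\K\}\in\F_{t+1}$. This covers deterministic schedules as well as inputs generated by feedback. Let $\K_{s,t}=\K\cap\I_{[s,t-1]}$. The \emph{data on $[s,t)$} consist of $u_s,\ldots,u_{t-1}$, the set $\K_{s,t}$, and the outputs $y_j$ for $j\in\K_{s,t}$.

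A solution on $\I_{\geq s}$ with input $u$ is \emph{admissible} if $x_s$ is $\F_s$-measurable and each $w_t$ is $\F_{t+1}$-measurable. Thus, disturbances may be adversarial, but they cannot anticipate future randomness. Our detectability condition is the following.

\begin{ass}[sample-based i-IOSS in $q$-th mean]
\label{ass:mean}
There are $\kappa>0$ and a rate $\lambda\in(0,1)$ with the following property. For each $B\in\I_{\geq1}$ there is $G\geq1$ such that, for each $s\geq0$, some Borel function $\beta_s(\xi,\tilde\xi)\in[0,G]$ of $\xi,\tilde\xi\in\X$, of $u_s,\ldots,u_{s+B-1}$ and of $\K_{s,s+B}$ satisfies (i) and (ii).

(i) For every realization of $(u,\K)$, all $\xi,\tilde\xi\in\X$ and any two solutions on $\I_{\geq s}$ with input $u$,
\begin{align}
\|x_{s+B}-\tilde x_{s+B}\|\leq\beta_s(\xi,\tilde\xi)\|\xi-\tilde\xi\|+G\Delta,
\label{eq:pair}
\end{align}
where $\Delta\geq0$ is given by
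\begin{align*}
\Delta^2={}&\|x_s-\xi\|^2+\|\tilde x_s-\tilde\xi\|^2+\sum_{j\in\K_{s,s+B}}\|y_j-\tilde y_j\|^2\\
&+\sum_{j=s}^{s+B-1}\big(\|w_j\|^2+\|\tilde w_j\|^2\big).
\end{align*}

(ii) For all $\F_s$-measurable $\xi,\tilde\xi\in\X$, almost surely
\begin{align}
\E\big[\beta_s(\xi,\tilde\xi)^q\,\big|\,\F_s\big]\leq(\kappa\lambda^B)^q.
\label{eq:mean}
\end{align}
\end{ass}

Since \eqref{eq:pair} is symmetric in the two solutions, we may replace $\beta_s(\xi,\tilde\xi)$ by the smaller of $\beta_s(\xi,\tilde\xi)$ and $\beta_s(\tilde\xi,\xi)$. Hence we take $\beta_s$ to be symmetric.

\begin{rem}
In \eqref{eq:mean}, the pair is fixed before the samples are drawn. No decay of $\sup_{\xi,\tilde\xi}\beta_s(\xi,\tilde\xi)$ is required. The usual MHE argument \cite{Sch23,Kra25m} applies detectability to the true and the optimal trajectory. It is not available here, because the optimal trajectory is chosen after the samples have been seen.
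\end{rem}

A \emph{causal estimator} is a family of Borel maps that compute $\hat x_t$ from an initial time $s$, an initial estimate $\hat x_s$ and the data on $[s,t)$. We use the following stability notion.

\begin{defi}[RGES in $q$-th mean]
\label{def:rges}
A causal estimator is RGES in $q$-th mean with rate $\rho\in(0,1)$ if there is $C>0$ such that
\begin{align}
\E\,d(\hat x_t,x_t)\leq{}&C\rho^{q(t-s)}\,\E\,d(\hat x_s,x_s)\nonumber\\
&+C\sum_{j=s}^{t-1}\rho^{q(t-j-1)}\,\E\|w_j\|^q
\label{eq:rges}
\end{align}
for all initial times $s$, all $t\geq s$, all admissible solutions and all $\F_s$-measurable $\hat x_s\in\X$.
\end{defi}

For deterministic data, $q=1$ and $s=0$, this is the RGES bound of \cite[Def.~3]{Kra25m}.

\section{SAMPLE-BASED MHE WITH PAIRWISE DISCOUNTING}
\label{sec:scheme}
The scheme follows finitely many candidate trajectories through the estimation window, scores them by least-squares problems, and eliminates them gradually. Let $f$ be Lipschitz and let Assumption~\ref{ass:mean} hold. Fix a block length $B$ and the corresponding $G$. In a window that starts at time $s$, \emph{step} $k$ means the time $t_k=s+kB$. We write $z_k=x_{t_k}$ for the true state and $\G_k=\F_{t_k}$.

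A transition from $\xi\in\X$ at step $k$ to $\xi^+\in\X$ at step $k+1$ is scored by
\begin{align}
V_k(\xi,\xi^+)=\min\Big\{&\|\bar x_{t_k}-\xi\|^2+\|\bar x_{t_{k+1}}-\xi^+\|^2\nonumber\\
+\sum_{j=t_k}^{t_{k+1}-1}&\|\bar w_j\|^2+\sum_{j\in\K_{t_k,t_{k+1}}}\|\bar y_j-y_j\|^2\Big\}.
\label{eq:nlp}
\end{align}
The minimum is over all solutions $(\bar x,\bar w,\bar y)$ of \eqref{eq:sys} on the block with input $u$. It is attained, since the cost is continuous and coercive in $(\bar x_{t_k},\bar w)$. For each sampling pattern, $V_k$ is an infimum of continuous functions, and hence it is Borel. Define the stage cost and the discount factor by
\begin{align*}
\ell_k=(4G+4)^qV_k^{q/2},\qquad \alpha_k=(2\beta_{t_k})^q,
\end{align*}
and put $a=(2\kappa\lambda^B)^q$ and $\bar\alpha=(2G)^q\geq1$. For $\G_k$-measurable arguments, Assumption~\ref{ass:mean} gives
\begin{align}
\alpha_k(\xi,\tilde\xi)\leq\bar\alpha,\qquad \E[\alpha_k(\xi,\tilde\xi)\,|\,\G_k]\leq a.
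\label{eq:alpha}
\end{align}

\begin{prop}
For all $\xi,\xi^+,\tilde\xi,\tilde\xi^+\in\X$,
\begin{align}
d(\xi^+,\tilde\xi^+)\leq{}&\alpha_k(\xi,\tilde\xi)d(\xi,\tilde\xi)\nonumber\\
&+\ell_k(\xi,\xi^+)+\ell_k(\tilde\xi,\tilde\xi^+).
\label{eq:step}
\end{align}
Moreover, with $C_\ell=(4G+4)^q(B+2)^{q/2}$,
\begin{align}
\ell_k(\xi,\xi^+)\leq C_\ell\Big(&d(\xi,z_k)+d(\xi^+,z_{k+1})\nonumber\\
&+\sum_{j=t_k}^{t_{k+1}-1}\|w_j\|^q\Big).
\label{eq:ell}
\end{align}
\end{prop}
\begin{proof}
Let $V$ be the larger of $V_k(\xi,\xi^+)$ and $V_k(\tilde\xi,\tilde\xi^+)$. Apply \eqref{eq:pair} to the two minimizers. Their outputs are compared with the same measurements, so $\Delta^2\leq4V$. Their end points lie within $\sqrt V$ of $\xi^+$ and $\tilde\xi^+$, respectively. Hence
\begin{align*}
\|\xi^+-\tilde\xi^+\|\leq\beta_{t_k}(\xi,\tilde\xi)\|\xi-\tilde\xi\|+(2G+2)\sqrt V.
\end{align*}
Bounding the sum by twice its larger term and taking $q$-th powers yields \eqref{eq:step}. The true solution is feasible in \eqref{eq:nlp} and has no output residual. Its cost consists of $B+2$ squares, which gives \eqref{eq:ell}.
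\end{proof}

Now let $(\xi_k^i)_{k\geq k_0}$ be finitely many sequences in $\X$, and let $\zeta_{k_0}\in\X$ be a reference point. The \emph{cost of $i$ against $j$, started at step $k_0$,} is
\begin{align}
\begin{aligned}
J_{k_0}^{ij}&=2^qd(\xi_{k_0}^i,\zeta_{k_0}),\\
J_{k+1}^{ij}&=\alpha_k(\xi_k^i,\xi_k^j)J_k^{ij}+\ell_k(\xi_k^i,\xi_{k+1}^i).
\end{aligned}
\label{eq:cost}
\end{align}
This is a discounted MHE cost for candidate $i$, with a prior term and stage costs. The opponent $j$ enters only through the discount factors. By \eqref{eq:tri}, \eqref{eq:step}, the symmetry of $\alpha_k$ and induction,
\begin{align}
d(\xi_k^i,\xi_k^j)\leq J_k^{ij}+J_k^{ji},\qquad k\geq k_0.
\label{eq:split}
\end{align}
The next lemma turns \eqref{eq:split} into two selection rules. Ties are always broken by the smallest index.

\begin{lem}
\label{lem:sel}
Let $I$ be an index set with $N$ elements. Let points $\xi^i$ and numbers $J^{ij}\geq0$ satisfy $d(\xi^i,\xi^j)\leq J^{ij}+J^{ji}$ for $i,j\in I$, and put $\bar J^i=N^{-1}\sum_{j\in I}J^{ij}$.

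(a) If $\hat\imath$ minimizes $\max_jJ^{ij}$ over $i$, then $d(\xi^{\hat\imath},\xi^i)\leq2N\bar J^i$ for all $i\in I$.

(b) If $N$ is even, one can compute a set $I^+\subset I$ with $N/2$ elements and seven \emph{representatives} among the points, with repetitions allowed, such that every $i\in I\setminus I^+$ has a representative $c$ with $d(c,\xi^i)\leq2^{q+4}\bar J^i$.
\end{lem}
\begin{proof}
Part (a) follows from $J^{\hat\imath i}+J^{i\hat\imath}\leq2\max_jJ^{ij}$.

For (b), let $n_i$ be the number of $j\in I$ with $J^{ji}\leq J^{ij}$. Let $I^+$ consist of the $N/2$ indices with the smallest $n_i$. Every unordered pair in $I^+$, including $i=j$, contributes at least one to $\sum_{i\in I^+}n_i$. This sum is therefore at least $\frac N4(\frac N2+1)$, and its largest term exceeds $N/4$. Thus $n_i>N/4$ for each $i\notin I^+$. At most $N/8$ indices $j$ have $J^{ij}>8\bar J^i$. Consequently, for $i\notin I^+$, more than $N/8$ indices $j$ satisfy
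\begin{align}
d(\xi^i,\xi^j)\leq2J^{ij}\leq16\bar J^i.
\label{eq:cluster}
\end{align}

We finish with the greedy argument of Vitali's covering lemma. For $i\in I$, let $r_i\geq0$ be the least radius for which $N_i=\{j\in I:\|\xi^j-\xi^i\|\leq r_i\}$ has more than $N/8$ elements. Go through $I$ in order of increasing $r_i$, and select $i$ if $N_i$ is disjoint from the sets of all indices selected before. At most seven indices are selected, and their points are the representatives. Every $N_i$ meets the set of a selected index whose radius is at most $r_i$. Hence $\xi^i$ lies within $2r_i$ of a representative. For $i\notin I^+$, \eqref{eq:cluster} gives $r_i^q\leq16\bar J^i$, which proves the claim.
\end{proof}

The candidates are produced by an auxiliary estimator. A \emph{predictor} $\Phi$ is a family of Borel maps $\Phi_{s,m}(\xi)\in\X$ of a prior $\xi\in\X$ and the data on $[s,s+mB)$, with $\Phi_{s,0}(\xi)=\xi$. The \emph{track issued from $c$ at step $k$} is the sequence $\Phi_{t_k,m-k}(c)$, indexed by the steps $m\geq k$.

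Put $\gamma_0=L_f^{qB}$. Choose $b\in\I_{\geq1}$ with
\begin{align}
2^{-bq}\bar\alpha\gamma_0\leq a,
\label{eq:b}
\end{align}
and let $\nu=n(b+2)$. For a parameter $T\in\I_{\geq1}$, set $l=\nu T$ and $H=l+3T$. Fix points $v^1=0,v^2,\ldots,v^{2^l}$ such that every point of the unit ball of $\mathbb R^n$ lies within $2^{-bT}$ of one of them. They exist because a maximal $2^{-bT}$-separated subset of the ball containing $0$ has at most $(1+2^{bT+1})^n\leq2^l$ elements. Let $\pi$ be a Borel nearest-point map onto $\X$.

Given a predictor $\Phi$, a prior $\xi$ at time $s$ and the data on $[s,s+HB)$, we compute an estimate $\Psi_s(\xi)$ of $z_H$ in three stages.

\emph{S1 (candidates).} Let $(\zeta_k)$ be the track issued from $\xi$ at step $0$. It supplies the reference points in \eqref{eq:cost}. Define $r\geq0$ by
\begin{align}
r^q=2\bar\alpha^T\sum_{k=0}^{T-1}\ell_k(\zeta_k,\zeta_{k+1}).
\label{eq:r}
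\end{align}
At step $T$, issue a track $\xi^i$ from $\pi(\zeta_T+rv^i)$ for each $i\in\I_{[1,2^l]}$, and start the costs \eqref{eq:cost}.

\emph{S2 (elimination).} Put $I_k=\I_{[1,2^l]}$ for $k\in\I_{[T,2T]}$. At each step $k\in\I_{[2T,2T+l-1]}$, apply Lemma~\ref{lem:sel}(b) to $I_k$, $\xi_k^i$ and $J_k^{ij}$. This gives $I_{k+1}=I_k^+$ and seven representatives. At step $2T+l$, one index is left, and its current point is the only representative. Issue a new track from every representative, at the step at which it was chosen.

\emph{S3 (selection).} Denote the $7l+1$ new tracks by $\chi^i$, and start costs \eqref{eq:cost} for them at step $2T+l$. At step $H$, choose $\hat\imath$ as in Lemma~\ref{lem:sel}(a) and set $\Psi_s(\xi)=\chi_H^{\hat\imath}$.

The \emph{refinement} of $\Phi$ is the predictor that covers $m$ blocks by applying $\Psi$ on $\lfloor m/H\rfloor$ consecutive windows and $\Phi$ on the remaining blocks. We start from the predictor that simulates \eqref{eq:sys} with $w=0$ and refine it finitely many times, each time with its own $T$. With $\Psi$ and $H$ taken from the last refinement, the MHE scheme is
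\begin{align}
\hat x_t=\Psi_{t-M}(\hat x_{t-M}),\qquad M=HB.
\label{eq:mhe}
\end{align}
Until $M$ time instants have passed, we use $\hat x_{t+1}=f(\hat x_t,u_t,0)$. As in standard MHE, \eqref{eq:mhe} uses only one earlier estimate and the data in a window of fixed length.

\subsection{STABILITY ANALYSIS}
\label{sec:stab}
We now prove the main result. The idea is that one candidate in S1 starts very close to the true state. Its \emph{average} cost against the remaining opponents stays small, because their number at most halves in each step. If this candidate is eliminated, a nearby representative takes its place.

\begin{thm}[RGES in $q$-th mean]
\label{thm:main}
Let $q>0$, let $f$ be Lipschitz, and let Assumption~\ref{ass:mean} hold with rate $\lambda$. For every $\rho\in(\lambda,1)$, the block length and the refinements can be chosen such that the scheme \eqref{eq:mhe} is RGES in $q$-th mean with rate $\rho$. These choices, the horizon $M$ and the constant in \eqref{eq:rges} depend only on $n,q,\rho,\lambda,\kappa,L_f$ and the map $B\mapsto G$.
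\end{thm}
\begin{proof}
Choose $B$ so large that $4a\leq\rho^{qB}$. We say that a predictor has \emph{factor} $\gamma>0$ if there are constants $A$ and $D_m$ such that
\begin{align}
\E\,d(\Phi_{s,m}(\xi),x_{s+mB})\leq{}&A\gamma^m\,\E\,d(\xi,x_s)\nonumber\\
&+D_m\sum_{j=s}^{s+mB-1}\E\|w_j\|^q
\label{eq:factor}
\end{align}
for all $s,m\geq0$, all admissible solutions and all $\F_s$-measurable $\xi\in\X$. The error of the initial predictor is at most $L_f^{mB}(\|\xi-x_s\|+\sum_j\|w_j\|)$, so it has factor $\gamma_0$.

Let $\theta=2^{-1/(2\nu+6)}$, and let $\Phi$ have factor $\gamma\in[4a,\gamma_0]$. In Parts 1--4 we show that, for a suitable $T$ and some constant $D$,
\begin{align}
\E\,d(\Psi_s(\xi),z_H)\leq(\theta\gamma)^He+DW,
\label{eq:goal}
\end{align}
where $e=\E\,d(\xi,z_0)$ and $W=\sum_{j=s}^{t_H-1}\E\|w_j\|^q$. We may assume that $e$ and $W$ are finite.

We write $X\lesssim Y$ if $X\leq C'Y+D'W$, where $D'$ may depend on $T$ but $C'$ does not. Both constants may depend on $\gamma$ and on the constants in \eqref{eq:factor}. Neither depends on $s$, $\xi$, the solution or the step. For example, \eqref{eq:factor} gives
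\begin{align}
\E\,d(\zeta_k,z_k)\lesssim\gamma^ke,\qquad k\in\I_{[0,H]}.
\label{eq:ref}
\end{align}

\emph{Part 1: One candidate is accurate.} Apply \eqref{eq:step} to the sequences $\zeta_k$ and $z_k$ for $k<T$. Using $\alpha_k\leq\bar\alpha$ and \eqref{eq:r}, we obtain
\begin{align}
d(\zeta_T,z_T)\leq r^q/2+\Theta,
\label{eq:dich}
\end{align}
where
\begin{align*}
\Theta=d(\xi,z_0)\prod_{k=0}^{T-1}\alpha_k(\zeta_k,z_k)+\bar\alpha^T\sum_{k=0}^{T-1}\ell_k(z_k,z_{k+1}).
\end{align*}
Successive conditioning in \eqref{eq:alpha}, together with \eqref{eq:ell}, gives $\E\,\Theta\lesssim a^Te$. By \eqref{eq:ell}, \eqref{eq:ref} and $\max\{1,\gamma\}\leq\gamma_0$, we also have $\E\,r^q\lesssim T(\bar\alpha\gamma_0)^Te$.

Let $i^*$ minimize $\|\xi_T^i-z_T\|$. This index is unknown to the estimator, but it is $\G_T$-measurable. If $\|\zeta_T-z_T\|\leq r$, then some $\zeta_T+rv^i$ lies within $2^{-bT}r$ of $z_T\in\X$, and its projection lies within twice that distance. Otherwise, \eqref{eq:dich} implies $d(\zeta_T,z_T)\leq2\Theta$, and $\zeta_T=\xi_T^1$ is itself a candidate. In both cases,
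\begin{align*}
d(\xi_T^{i^*},z_T)\leq2^q2^{-bqT}r^q+2\Theta.
\end{align*}
By \eqref{eq:b}, it follows that $\E\,d(\xi_T^{i^*},z_T)\lesssim Ta^Te$. Since $a\leq\gamma/4$, we have $Ta^T\leq2^{-T}\gamma^T$. Applying \eqref{eq:factor} from step $T$ with the prior $\xi_T^{i^*}$ yields
\begin{align}
\E\,d(\xi_k^{i^*},z_k)\lesssim2^{-T}\gamma^ke,\qquad k\in\I_{[T,H]}.
\label{eq:good}
\end{align}

\emph{Part 2: An accurate track has small average cost.} The following estimate is used for both S2 and S3. Consider finitely many tracks $\xi^i$ that are adapted to $(\G_k)$ for $k\in\I_{[k_0,k_1]}$, where $k_1\leq H$, with costs started at step $k_0$. Let $I_k$ be nonempty $\G_k$-measurable index sets with $I_{k+1}\subseteq I_k$ and $|I_{k+1}|\geq|I_k|/2$. Let $\iota$ be a $\G_{k_0}$-measurable index such that $\E\,d(\xi_k^\iota,z_k)\lesssim\varepsilon\gamma^ke$ on this range, for some number $\varepsilon>0$. Define
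\begin{align*}
\bar J_k=|I_k|^{-1}\sum_{j\in I_k}J_k^{\iota j},
\end{align*}
whether or not $\iota\in I_k$. We claim that
\begin{align}
\E\,\bar J_k\lesssim(\varepsilon+2^{k_0-k})\gamma^ke,\qquad k\in\I_{[k_0,k_1]}.
\label{eq:avg}
\end{align}
Indeed, all terms in \eqref{eq:cost} are nonnegative, so
\begin{align*}
\bar J_{k+1}\leq\frac{2}{|I_k|}\sum_{j\in I_k}\alpha_k(\xi_k^\iota,\xi_k^j)J_k^{\iota j}+\ell_k(\xi_k^\iota,\xi_{k+1}^\iota).
\end{align*}
Here $I_k$, $J_k^{\iota j}$, $\xi_k^\iota$ and $\xi_k^j$ are $\G_k$-measurable. Hence \eqref{eq:alpha} and $2a\leq\gamma/2$ give
\begin{align*}
\frac{\E\,\bar J_{k+1}}{\gamma^{k+1}}\leq\frac12\,\frac{\E\,\bar J_k}{\gamma^k}+\frac{\E\,\ell_k(\xi_k^\iota,\xi_{k+1}^\iota)}{\gamma^{k+1}}.
\end{align*}
The last term is $\lesssim\varepsilon e$ by \eqref{eq:ell}. Moreover, $\E\,\bar J_{k_0}\lesssim(\varepsilon+1)\gamma^{k_0}e$ by \eqref{eq:tri} and \eqref{eq:ref}. Summing the geometric series proves \eqref{eq:avg}. The constants do not depend on the number of tracks.

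\emph{Part 3: One of the new tracks is accurate.} Apply Part 2 to S2, with $\iota=i^*$, $k_0=T$ and $\varepsilon=2^{-T}$. This gives
\begin{align}
\E\,\bar J_k\lesssim2^{-T}\gamma^ke,\qquad k\in\I_{[2T,2T+l]}.
\label{eq:avg2}
\end{align}
Let $\tau\in\I_{[2T,2T+l]}$ be the last step with $i^*\in I_\tau$. Since $I_{k+1}$ is computed at step $k$, we have $\{\tau=k\}\in\G_k$. On this event, let $c_k$ be the representative of step $k$ nearest to $\xi_k^{i^*}$. On its complement, put $c_k=z_k$. Then $c_k$ is $\G_k$-measurable, and
\begin{align*}
d(c_k,z_k)\leq2^q\big(2^{q+4}\bar J_k+d(\xi_k^{i^*},z_k)\big).
\end{align*}
For $\tau=k<2T+l$, this follows from Lemma~\ref{lem:sel}(b) and \eqref{eq:tri}. For $\tau=k=2T+l$, it holds because $c_k=\xi_k^{i^*}$. By \eqref{eq:good} and \eqref{eq:avg2}, we get $\E\,d(c_k,z_k)\lesssim2^{-T}\gamma^ke$.

Let $j^*$ be the index of the new track issued from $c_\tau$ at step $\tau$. It is $\G_{2T+l}$-measurable. For $m\in\I_{[2T+l,H]}$, we sum over the values of $\tau$ and apply \eqref{eq:factor} to each term:
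\begin{align}
\E\,d(\chi_m^{j^*},z_m)&\leq\sum_{k=2T}^{2T+l}\E\,d(\Phi_{t_k,m-k}(c_k),z_m)\nonumber\\
&\lesssim(l+1)2^{-T}\gamma^me.
\label{eq:good2}
\end{align}

\emph{Part 4: The selected track is accurate.} Apply Part 2 to the tracks $\chi^i$, with a constant index set, $\iota=j^*$, $k_0=2T+l=H-T$ and $\varepsilon=(l+1)2^{-T}$. The average cost $\bar J_H$ of $j^*$ then satisfies $\E\,\bar J_H\lesssim(l+2)2^{-T}\gamma^He$. By Lemma~\ref{lem:sel}(a),
\begin{align*}
d(\Psi_s(\xi),\chi_H^{j^*})\leq2(7l+1)\bar J_H.
\end{align*}
Together with \eqref{eq:tri}, \eqref{eq:good2} and $l=\nu T$, this gives
\begin{align*}
\E\,d(\Psi_s(\xi),z_H)\leq C'T^22^{-T}\gamma^He+DW
\end{align*}
with $C'$ independent of $T$. Choose $T$ such that $C'T^2\leq2^{T/2}$. Since $H=(\nu+3)T$, we have $2^{-T/2}=\theta^H$, and \eqref{eq:goal} follows.

\emph{Part 5: Iteration.} Apply \eqref{eq:goal} on consecutive windows and \eqref{eq:factor} on the fewer than $H$ remaining blocks. This shows that the refinement of $\Phi$ has factor $\theta\gamma$, with $A\theta^{-H}$ in place of $A$.

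The number $\theta<1$ is the same for all refinements, and $\gamma_0\geq1>\rho^{qB}\geq4a$. Hence we can refine as long as the factor exceeds $\rho^{qB}$. After finitely many refinements, \eqref{eq:goal} holds with $\theta\gamma\leq\rho^{qB}$. The scheme \eqref{eq:mhe}, started at time $s$, then satisfies for $t\geq s+M$
\begin{align*}
\E\,d(\hat x_t,x_t)\leq{}&\rho^{qM}\,\E\,d(\hat x_{t-M},x_{t-M})\\
&+D\sum_{j=t-M}^{t-1}\E\|w_j\|^q.
\end{align*}
Iterate this inequality down to a time in $\I_{[s,s+M-1]}$. Each $\E\|w_j\|^q$ that occurs has a coefficient of at most $D\rho^{-qM}\rho^{q(t-j-1)}$. The remaining initial segment is shorter than $M$, and on it the Lipschitz bound for $f$ gives \eqref{eq:rges} with a fixed constant. Combining the two bounds proves \eqref{eq:rges} for all $t\geq s$. Every constant used depends only on the quantities listed in the theorem.
\end{proof}

\begin{rem}
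\label{rem:size}
The theorem determines what a fixed horizon can achieve, but it does not give an efficient algorithm. The proof uses $\lceil(2\nu+6)qB\log_2(L_f/\rho)\rceil$ nested refinements, each with $2^{\nu T}$ candidates, and \eqref{eq:nlp} must be solved globally. When the hypotheses of \cite{Kra25m} hold, the scheme of that paper is far simpler and has explicit constants.
\end{rem}

\section{SAMPLING PROCESSES AND SAMPLE-BASED i-IOSS IN THE MEAN}
\label{sec:cond}
This section examines Assumption~\ref{ass:mean}. We first show that it cannot be weakened for Lipschitz systems with unconstrained additive measurement noise. We then derive it from deterministic detectability conditions. Both arguments use the following reduction.

\begin{lem}
\label{lem:nom}
Let $f$ and $h$ be Lipschitz. Then it suffices to verify \eqref{eq:pair} for the two disturbance-free solutions with $x_s=\xi$ and $\tilde x_s=\tilde\xi$.
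\end{lem}
\begin{proof}
Take any two solutions and the associated $\Delta$. On the block, their states and outputs differ from those of the disturbance-free solutions from $\xi$ and $\tilde\xi$ by at most $C_B\Delta$. Here $C_B$ depends only on $B$ and the Lipschitz constants. The triangle inequality gives \eqref{eq:pair} with the same $\beta_s$ and a larger $G$.
\end{proof}

We say that the measurement noise is \emph{additive and unconstrained} if $w=(w',v)$ ranges over $\mathbb W'\times\mathbb R^{n_y}$, the map $f$ does not depend on $v$, and $h(x,u,w)=h_0(x,u,w')+v$. The next proof adapts the indistinguishability argument of \cite{Son97,All21} to random sampling.

\begin{thm}[necessity]
\label{thm:nec}
Let $f$ and $h$ be Lipschitz, and let the measurement noise be additive and unconstrained. If some causal estimator is RGES in $q$-th mean with rate $\rho$, then Assumption~\ref{ass:mean} holds with $\lambda=\rho$.
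\end{thm}
\begin{proof}
Fix $B$ and define $\delta>0$ by $B\delta^q=\rho^{qB}$. Let $x,\tilde x$ be the disturbance-free solutions from $\xi,\tilde\xi$ at time $s$, with outputs $y,\tilde y$. Put $r=\|\xi-\tilde\xi\|$, and let $\Omega_0$ be the event that $\|y_j-\tilde y_j\|\leq\delta r$ for all $j\in\K_{s,s+B}$. Define
\begin{align*}
\beta_s(\xi,\tilde\xi)=\mathbf 1_{\Omega_0}\|x_{s+B}-\tilde x_{s+B}\|/r\leq L_f^B,
\end{align*}
with $\beta_s=0$ if $r=0$. On $\Omega_0$, \eqref{eq:pair} is immediate for these solutions. Outside $\Omega_0$, we have $\Delta>\delta r$, so $\|x_{s+B}-\tilde x_{s+B}\|\leq L_f^B\Delta/\delta$. By Lemma~\ref{lem:nom}, property (i) holds.

For (ii), let $\xi,\tilde\xi$ be $\F_s$-measurable, and run the estimator from $\hat x_s=\xi$ in two experiments. In the first, the true solution is $x$ and there is no noise. By \eqref{eq:rges}, $\hat x_{s+B}=x_{s+B}$ almost surely. In the second, the true state is $\tilde x$, and the measurement noise is $v_j=y_j-\tilde y_j$ if this vector has norm at most $\delta r$, and $v_j=0$ otherwise. Both solutions are admissible, and on $\Omega_0$ they produce the same data. Thus \eqref{eq:rges} for the second experiment gives
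\begin{align*}
\E[\beta_s^qr^q]\leq C(\rho^{qB}+B\delta^q)\,\E\,r^q=2C\rho^{qB}\,\E\,r^q.
\end{align*}
Now let $\Omega_1\in\F_s$ be any event on which $r$ is bounded. Replacing $\tilde\xi$ by $\xi$ outside $\Omega_1$ inserts $\mathbf 1_{\Omega_1}$ into both expectations. Hence $\E[\beta_s^q\,|\,\F_s]\leq2C\rho^{qB}$ on $\{r>0\}$, and trivially on $\{r=0\}$. This is \eqref{eq:mean} with $\kappa=(2C)^{1/q}$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:nec} together give an exact characterization for each system, input process and sampling process.

\begin{cor}
Let $f$ and $h$ be Lipschitz, let the measurement noise be additive and unconstrained, and let $q>0$. The following are equivalent:
\begin{enumerate}
\item Assumption~\ref{ass:mean} holds.
\item Some causal estimator is RGES in $q$-th mean.
\item Some fixed-horizon scheme \eqref{eq:mhe} is RGES in $q$-th mean.
\end{enumerate}
The infimum of the possible rates is the same in all three statements.
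\end{cor}

We turn to sufficient conditions. The following observation is essentially the first step in the proof of \cite[Thm.~1]{Kra25m}.

\begin{prop}
\label{prop:src}
Let \cite[Assumption~1]{Kra25m}, recalled after Definition~\ref{def:ioss}, hold. Then $f$ is Lipschitz, and \eqref{eq:sys} is exponentially i-IOSS on each $K_i$, with the same $\eta$, $P_1$ and $R$.
\end{prop}
\begin{proof}
One of the sets $K_{i'}$ has no element below $g_{\max}\geq1$. By time invariance, \eqref{eq:ioss} therefore holds without output terms whenever $t-s\leq g_{\max}$. The case $t=s+1$ shows that $f$ is Lipschitz.

For a longer interval, let $\tau$ be the first element of $K_i$ with $\tau\geq s$. Then $\tau-s\leq g_{\max}$, and $\tau+K_j\subseteq K_i$ for some $j$. Use the bound without outputs from $s$ to $\tau$, and the bound for $K_j$ from $\tau$ to $t$. This gives \eqref{eq:ioss} with $P_2$ and $Q$ multiplied by $\max\{1,\lambda_{\max}(P_2,P_1)\}$.
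\end{proof}

\begin{thm}
\label{thm:thin}
Let \eqref{eq:sys} be exponentially i-IOSS on a deterministic set $S$, and let $q>0$.

(a) If $\K\supseteq S$, then Assumption~\ref{ass:mean} holds with $\lambda=\sqrt\eta$.

(b) Let $f$ and $h$ be Lipschitz, and let $\mu\geq0$ satisfy
\begin{align*}
\|h(x,u,0)-h(\tilde x,u,0)\|_R^2\leq\mu\|x-\tilde x\|_{P_1}^2
\end{align*}
for all $x,\tilde x,u$. Suppose that $\mathbb P(t\in\K\,|\,\F_t)\geq p$ almost surely for all $t\in S$, and that
\begin{align}
\lambda_*=\max\big\{\sqrt\eta,\ (1-p)^{1/q}\sqrt{\eta+\mu}\big\}<1.
\label{eq:star}
\end{align}
Then Assumption~\ref{ass:mean} holds with every $\lambda\in(\lambda_*,1)$.

In both cases, the same $\kappa$, $G$ and $\beta_s$ serve for all input and sampling processes that meet the hypotheses.
\end{thm}
\begin{proof}
Let $\kappa^2=\lambda_{\max}(P_2)/\lambda_{\min}(P_1)$. For (a), take square roots in \eqref{eq:ioss} and use $\|x_s-\tilde x_s\|\leq\|\xi-\tilde\xi\|+2\Delta$. This gives \eqref{eq:pair} with the constant function $\beta_s=\kappa\eta^{B/2}$.

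For (b), put $\delta=\lambda^2-\eta>0$. By Lemma~\ref{lem:nom}, we may consider the disturbance-free solutions from $\xi$ and $\tilde\xi$. Define $U_s=\|\xi-\tilde\xi\|_{P_2}^2$ and
\begin{align*}
U_{j+1}=\eta U_j+\mathbf 1_S(j)\|y_j-\tilde y_j\|_R^2.
\end{align*}
By \eqref{eq:ioss}, $\|x_j-\tilde x_j\|_{P_1}^2\leq U_j$, and hence $U_{j+1}\leq(\eta+\mu)U_j$. Call $j$ \emph{revealing} if $j\in S$ and $\|y_j-\tilde y_j\|_R^2>\delta U_j$. Set $\beta_s=\kappa\prod_{j=s}^{s+B-1}\phi_j$, where
\begin{align*}
\phi_j=\begin{cases}
\lambda,&j\text{ not revealing},\\
\sqrt{\eta+\mu},&j\text{ revealing},\ j\notin\K,\\
0,&j\text{ revealing},\ j\in\K.
\end{cases}
\end{align*}
If no revealing instant of the block is sampled, then $U_{j+1}\leq\phi_j^2U_j$ throughout, and \eqref{eq:pair} holds even without its last term. If a revealing instant $j$ is sampled, then
\begin{align*}
U_{s+B}\leq(1+\mu)^BU_j\leq(1+\mu)^B\lambda_{\max}(R)\Delta^2/\delta.
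\end{align*}
Thus \eqref{eq:pair} and $\beta_s\leq G$ hold for a suitable $G$.

Let $\xi,\tilde\xi$ be $\F_s$-measurable. Whether $j$ is revealing depends only on $\xi,\tilde\xi,u_s,\ldots,u_j$, so this event belongs to $\F_j$. By \eqref{eq:star}, $\E[\phi_j^q\,|\,\F_j]\leq\lambda^q$. Since $\phi_j$ is $\F_{j+1}$-measurable, successive conditioning gives \eqref{eq:mean}.
\end{proof}

Proposition~\ref{prop:src}, Theorem~\ref{thm:thin}(a) and Theorem~\ref{thm:main} with $q=1$ give a fixed-horizon RGES estimator under the hypotheses of \cite[Thm.~1]{Kra25m}, with no Lipschitz condition on $h$. If $h$ is Lipschitz, part (b) shows that an arbitrarily small random fraction of the samples required there is enough for almost sure convergence. Taking $S=\I_{\geq0}$ removes the need to verify any sample-based condition.

\begin{cor}
\label{cor:thin}
Let $f$ and $h$ be Lipschitz, and let \eqref{eq:sys} be exponentially i-IOSS on a deterministic set $S$. Let $\mathbb P(t\in\K\,|\,\F_t)\geq p>0$ almost surely for all $t\in S$. For every $\rho\in(\sqrt\eta,1)$, there are a scheme \eqref{eq:mhe} and $q,C>0$ such that the following holds for all admissible solutions with deterministic $x_0$ and $\hat x_0$.

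If $w=0$, then $\rho^{-t}\|\hat x_t-x_t\|\to0$ almost surely. If $\|w_j\|\leq\bar w$ for all $j$ and a constant $\bar w$, then for all $t\geq0$ and $\vartheta>0$,
\begin{align*}
\mathbb P\big(\|\hat x_t-x_t\|>\vartheta(\rho^t\|\hat x_0-x_0\|+\bar w)\big)\leq C\vartheta^{-q}.
\end{align*}
\end{cor}
\begin{proof}
Choose $q$ so small that $(1-p)(1+\mu/\eta)^{q/2}\leq1$. Then $\lambda_*=\sqrt\eta$, and Theorems~\ref{thm:thin}(b) and~\ref{thm:main} give \eqref{eq:rges} with a rate $\rho'<\rho$. For $w=0$, the series $\sum_t\rho^{-qt}d(\hat x_t,x_t)$ has finite expectation, so its terms tend to zero almost surely. The second claim follows from \eqref{eq:rges} and Markov's inequality.
\end{proof}

\begin{rem}
For $q=2$, \eqref{eq:star} reads $(1-p)(\eta+\mu)<1$, independently of the state dimension. The value $\lambda_*$ cannot be lowered in terms of $\eta,\mu,p,q$. To see this, consider the scalar systems $x_{t+1}=\sqrt\eta\,x_t$, $y_t=0$ and $x_{t+1}=\sqrt{\eta+\mu}\,x_t$, $y_t=x_t$. Both meet the hypotheses with $S=\I_{\geq0}$, $P_1=P_2=1$ and $R=\mu$. Sample each instant independently with probability $p$. The initial states $0$ and $1$ then produce the same data on $[0,t)$ with probability $1$ and $(1-p)^t$, respectively. Hence every rate in \eqref{eq:rges} is at least $\sqrt\eta$ for the first system and at least $(1-p)^{1/q}\sqrt{\eta+\mu}$ for the second. The latter is the lower-bound mechanism of \cite{Sin04}.
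\end{rem}

\section{EXAMPLE}
\label{sec:ex}
We give a scalar system for which Corollary~\ref{cor:thin} applies while least-squares MHE diverges. Sample each instant independently with probability $p\in(0,1)$, and choose $L>1$ such that
\begin{align}
(1-p)\ln\frac{1+L}{2}>p\ln4.
\label{eq:L}
\end{align}
With $\X=\mathbb W=\mathbb R$ and $\mathbb U=[0,\infty)$, consider
\begin{align*}
x_{t+1}&=\tfrac12x_t+L\max\{x_t-u_t,0\},\\
y_t&=\max\{x_t-u_t,0\}+w_t.
\end{align*}
Both maps are Lipschitz. Since $x_{t+1}=\frac12x_t+L(y_t-w_t)$, inequality \eqref{eq:ioss} holds on $\I_{\geq0}$ with $\eta=\frac12$, $P_1=P_2=1$ and $Q=R=4L^2$. Define $\sigma_0=1$ and
\begin{align*}
u_t=\frac{\sigma_t}{2},\qquad
\sigma_{t+1}=\begin{cases}\sigma_t/4,&t\in\K,\\(1+L)\sigma_t/2,&t\notin\K.\end{cases}
\end{align*}
This input depends only on past sampling instants. By \eqref{eq:L} and the strong law of large numbers, $\sigma_t$ grows exponentially with probability one. Let $x_0=0$, $w=0$ and $\hat x_0=1$, so that $x_t=y_t=0$ for all $t$. By Corollary~\ref{cor:thin}, a suitable scheme \eqref{eq:mhe} converges to zero exponentially with probability one.

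\begin{prop}
Consider any estimator that, at each $t\geq1$, picks some $s\in\I_{[0,t-1]}$ and returns the terminal state of a model trajectory on $\I_{[s,t]}$ of minimal cost. Let the cost be a positive multiple of $(\bar x_s-\hat x_s)^2$, plus a nonnegative term that vanishes for disturbance-free trajectories matching all samples in the window. Then, in the above example, $\hat x_t\geq\sigma_t$ for all $t$.
\end{prop}
\begin{proof}
At a sampled instant $j$, the states in $[0,\sigma_j]$ with zero noise-free output form the interval $[0,\sigma_j/2]$, which $f$ maps onto $[0,\sigma_{j+1}]$. At an unsampled instant, $f$ maps $[0,\sigma_j]$ onto $[0,\sigma_{j+1}]$. Hence, for any $s<t$, some disturbance-free solution starts at a point $\xi\in[0,\sigma_s]$, matches all samples in the window, and ends at $\sigma_t$.

We have $\hat x_0=\sigma_0$. Assume inductively that $\hat x_s\geq\sigma_s$. The cost of the solution just found is its prior term alone. Every trajectory that starts below $\xi\leq\hat x_s$ has a strictly larger prior term. Thus every minimizer starts at or above $\xi$. Since $f$ is increasing in $x$ and independent of $w$, the minimizer ends at or above $\sigma_t$.
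\end{proof}

The proposition covers the scheme of \cite{Kra25m} with any horizon and any positive weights and discount factor. It also covers least-squares full information estimation. All of these diverge almost surely, and such an example exists however close $p$ is to one. The first part of the proof, with $s=0$, also shows that \eqref{eq:ioss} fails on almost every realization of $\K$. The system is therefore detectable in the mean without being sample-based exponentially i-IOSS along its typical schedules.

\section{CONCLUSION}
We have extended the stability theorem for sample-based MHE from schedules with uniform detectability and bounded gaps to arbitrary sampling processes. For Lipschitz dynamics, pairwise detectability in $q$-th mean yields a fixed-horizon estimator that is RGES in $q$-th mean. With a Lipschitz output map and unconstrained additive measurement noise, the condition is necessary, and the rate is optimal up to an arbitrarily small loss. For Lipschitz systems, ordinary exponential i-IOSS suffices in small moments whenever the conditional sampling probability is bounded away from zero. Least-squares MHE does not share these guarantees. Whether they can be obtained with a moderate horizon and computational effort remains open.

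\end{document}
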